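\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\cost}{cost}

\title{Weighted Packet Selection for a Rechargeable Link:\\
An Approximation Scheme in Near-Linear Time}
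\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weighted packet selection, a known sequence of $n$ packets travels in both
directions over a single rechargeable link. Accepting a packet moves capacity equal to
its weight from the sending end to the receiving end, and rejecting it has a cost. The
task is to minimise the installed capacity plus the total rejection cost. Schmid,
Svoboda and Yeo proved that this is NP-hard and gave a
$(1+\eps)(1+\sqrt3)$-approximation based on linear programming. We improve both the
ratio and the dependence of the running time on $n$. For every $\eps\in(0,1]$, we
compute a $(1+\eps)$-approximation deterministically with
\[
  \calO\bigl(\min\{\,n\log^2 n+n\,\eps^{-9/2}\log n,\ \ n^{3/2}\eps^{-2}\,\}\bigr)
\]
arithmetic operations. This is near-linear for fixed $\eps$ and does not depend on the
weights. The rejection costs may be arbitrary non-negative numbers, and need not be
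affine in the weights. We also give a fully polynomial approximation scheme for
networks with prescribed routes in which the packets with more than one hop are confined
to a constant number of links.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines how well weighted packet selection on a rechargeable link can be
approximated, and shows that any ratio above $1$ can be reached in little more time
than it takes to read the input. The problem is due to Schmid, Svoboda and
Yeo~\cite{SSY}. Two players $u$ and $v$ share a link and know in advance the sequence of
packets that will ask to cross it. They decide how much capacity to place at each end
and which packets to forward.

The problem resembles knapsack, with two differences. Packets in opposite directions
cancel, so the total accepted weight can exceed the capacity by a factor of order $n$.
Moreover, the capacity constraint is two-sided and applies after every packet, so a
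partial solution is not better merely because it is lighter. We first recall the model
and its origin, and then state our results.

\paragraph{Rechargeable links.}
The two ends hold non-negative capacities $b_u$ and $b_v$. Their initial values are
chosen freely. From then on the sum $M=b_u+b_v$ is fixed, and capacity passes between
the ends only when a packet is forwarded.

\paragraph{Player actions and costs.}
Setting up the link costs $M$. A packet of weight $x$ from $u$ to $v$ may be accepted
if $b_u\ge x$. This is free, and transfers $x$ from $b_u$ to $b_v$. A rejected packet
leaves the capacities unchanged. In~\cite{SSY} a rejection costs $fx+m$ for given
$f,m\ge0$; here every packet may have its own non-negative rejection cost. Packets from
$v$ to $u$ are treated symmetrically.

\paragraph{Practical motivation and earlier work.}
The model describes a channel of a payment network such as Lightning~\cite{PD}.
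Capacity is locked capital, and the rejection cost is a lost forwarding fee. Schmid,
Svoboda and Yeo~\cite{SSY} prove that the problem is NP-hard. Their main theorem gives
the ratio $(1+\eps)(1+\sqrt3)$ in time
$\calO(n^{\omega}\eps^{-1}\log(M_{\max}/x_{\min}))$, where $\omega\ge2$ is the matrix
multiplication exponent, $x_{\min}$ is the least weight, and $M_{\max}$ is the capacity
required for accepting everything. To our knowledge this is the best published ratio.
Their rounding method is adapted to network design in~\cite{CKSSY}, and the same ratio
is quoted in recent work on an online variant~\cite{BDDPS}.

The closest other work is by Avarikioti, Wang and Wattenhofer~\cite{AWW}, who propose a
dynamic program over rounded weights for maximising the number of accepted packets under
given capacities. Their objective is different, but the idea carries over. Rounding to
multiples of about $\eps\opt/n$ and searching over the capacity already gives an
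approximation scheme for the present problem, in time roughly quadratic in $n$ (this is
the case $k=1$ of Theorem~\ref{thm:network}). The fine grid is needed there because $n$
rounding errors can add up. Most of our work goes into preventing this accumulation.

\paragraph{Our contributions.}
Our main result, Theorem~\ref{thm:main}, is a deterministic $(1+\eps)$-approximation
for a single link that uses $\calO(n\log^2n+n\eps^{-9/2}\log n)$ arithmetic operations,
or $\calO(n^{3/2}\eps^{-2})$ if that is smaller. Already $\eps=1$ gives ratio
$2<1+\sqrt3$ in time $\calO(n\log^2 n)$. The theorem also answers the question
in~\cite{SSY} about a matching lower bound on the ratio: there is none above $1$.

For the near-linear bound we keep, for each block of packets, a few partial solutions
together with their \emph{exact} effect on the link. What an optimal solution does in a
block is approximated by a mixture of two stored solutions, one moving a little less
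capacity and one a little more. By choosing between the two in a coordinated way, we make
the errors of different blocks cancel. The error is then paid once per level of a binary
tree, rather than once per packet.

We complement the main result in two ways. If the capacity is a hard limit and the
costs are $fx+m$ with $f>0$, the rejection cost cannot be approximated even within $2^n$
unless $\mathrm P=\mathrm{NP}$. For networks with prescribed routes, we obtain ratio
$1+\eps$ in polynomial time when the multi-hop packets are either constantly many or
confined to constantly many links.

Several ingredients have precedents. Keeping exact sums on both sides of a discarded
sum is the idea behind the subset sum scheme of Kellerer et al.~\cite{KMPS}, which
Bringmann and Nakos~\cite{BN} combine with divide and conquer. Describing a trade-off by
minimisers of a few linear objectives is the idea of approximate convex Pareto
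sets~\cite{DY}. Lemma~\ref{lem:round} is a one-dimensional form, with costs, of the
rounding argument of B\'ar\'any and Grinberg~\cite{BG}. The $n^{3/2}$ bound rests on
the square-root cancellation of unbiased rounding, which Chan~\cite{Chan} uses for
knapsack, and its analysis borrows the penalty comparison used for monotone numerical
schemes~\cite{CL}. Everything we need is proved below.

\paragraph{Organisation.}
Section~\ref{sec:definitions} fixes notation, and Section~\ref{sec:building} develops
three tools. Section~\ref{sec:approx} contains the algorithms and ends with the main
theorem. Section~\ref{sec:hardness} treats hard capacity limits,
Section~\ref{sec:extensions} treats networks, and Section~\ref{sec:future} lists open
questions.

\section{Notation and definitions}\label{sec:definitions}

Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and let $\eps\in(0,1]$. Packet $i\in[n]$ has weight
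$x_i\ge0$ and rejection cost $c_i\ge0$. Its \emph{signed weight} is $a_i=x_i$ if it goes
from $u$ to $v$, and $a_i=-x_i$ otherwise. We call $b_v$ the \emph{balance}. Accepting
packet $i$ adds $a_i$ to the balance, which has to stay in $[0,M]$.

A \emph{block} is a non-empty set $I\subseteq[n]$ of consecutive indices. A
\emph{selection} of $I$ is a set $A\subseteq I$ of accepted packets. Its
\emph{displacement} and \emph{rejection cost} are
\[
  d(A)=\sum_{i\in A}a_i,\qquad r(A)=\sum_{i\in I\setminus A}c_i .
\]
We write $\lo(A)$ and $\hi(A)$ for the least and the greatest prefix sum
$\sum_{i\in A,\,i\le t}a_i$, the empty sum included. If $A'$ and $A''$ are selections of
adjacent blocks, in this order, then $d$ and $r$ are additive and
\begin{equation}\label{eq:compose}
\begin{aligned}
  \lo(A'\cup A'')&=\min\{\lo(A'),\,d(A')+\lo(A'')\},\\
  \hi(A'\cup A'')&=\max\{\hi(A'),\,d(A')+\hi(A'')\}.
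\end{aligned}
\end{equation}
The least capacity that supports a selection $A$ of $[n]$ is
\begin{equation}\label{eq:cap}
  \capa(A)=\hi(A)-\lo(A)=\max_{\text{blocks }J}\Bigl|\sum_{i\in A\cap J}a_i\Bigr|,
\end{equation}
attained with initial capacities $b_u=\hi(A)$ and $b_v=-\lo(A)$. The problem is therefore
to minimise $\cost(A)=\capa(A)+r(A)$. We denote the minimum by $\opt$.

Running times count arithmetic operations, including comparisons and rounding to an
integer. If the $x_i$ and $c_i$ are $b$-bit integers, the algorithms of
Section~\ref{sec:approx} only handle rationals with $\calO(b+\log(n/\eps))$ bits.

\section{Preliminary insights and algorithmic building blocks}\label{sec:building}

We first reduce the problem to one in which a target capacity is given and an additive
error is allowed. We then prove a rounding lemma, and use it to show that large sets of
partial solutions can be replaced by small ones in all blocks at once.

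\subsection{Searching for the optimal capacity}

As in~\cite{SSY}, we try several capacities. Estimating $\opt$ first makes their number
independent of the weights.

\begin{definition}\label{def:routine}
A \emph{capacity routine} receives numbers $U>0$ and $M\in[0,U]$ and an integer $g\ge1$.
It returns a selection $A'$ of $[n]$ such that
\[
  \cost(A')\le M+r(A)+U/g
\]
for every selection $A$ of $[n]$ with $\capa(A)\le M$ and $r(A)\le U$.
\end{definition}

\begin{lemma}\label{lem:search}
A $(1+\eps)$-approximation can be found with $\calO(\log n)$ calls to a capacity routine
with $g=1$, followed by $\calO(1/\eps)$ calls with $g=\lceil10/\eps\rceil$, and
$\calO(n)$ further operations per call.
\end{lemma}

\begin{proof}
Let $A^*$ be optimal, let $A_0=\{i:x_i\le c_i\}$, and let $Z=\cost(A_0)$. By
\eqref{eq:cap}, adding or removing packet $i$ changes the capacity by at most $x_i$.
We turn $A^*$ into $A_0$ one packet at a time. Adding $i\in A_0\setminus A^*$ does not
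increase the cost. Removing $i\in A^*\setminus A_0$ increases it by at most
$x_i+c_i\le2x_i\le2\capa(A^*)$. Hence $\opt\le Z\le(2n+1)\opt$. If $Z=0$, we return
$A_0$.

Otherwise, call the routine with $g=1$ and $M=U=Z/2^t$ for
$0\le t\le\lceil\log_2(2n+1)\rceil$. One of these values lies in $[\opt,2\opt)$, and that
call returns a selection of cost at most $2U+r(A^*)\le5\opt$. From now on let $U$ be the
least cost seen, so that $\opt\le U\le5\opt$.

Next, call the routine with $g=\lceil10/\eps\rceil$ and $M=tU/g$ for $0\le t\le g$, and
return the cheapest result. One of these $M$ lies in $[\capa(A^*),\capa(A^*)+U/g]$. Its
call gives cost at most $\opt+2U/g\le(1+\eps)\opt$.
\end{proof}

\subsection{Rounding without drift}

\begin{lemma}\label{lem:round}
Let $\alpha,\beta\in\mathbb R^k$ with $|\alpha_i|\le D$ for all $i$, and let
$\theta\in[0,1]^k$. There is $z\in\{0,1\}^k$ such that
\[
  \sum_{i=1}^k\beta_iz_i\le\sum_{i=1}^k\beta_i\theta_i
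  \qquad\text{and}\qquad
  \Bigl|\sum_{i=1}^t\alpha_i(z_i-\theta_i)\Bigr|\le D\quad\text{for all }t\in[k].
\]
\end{lemma}

\begin{proof}
Start with $z=\theta$ and proceed in stages $t=1,\dots,k$. After stage $t$ we maintain
that at most one of $z_1,\dots,z_t$ is fractional, that $z_i=\theta_i$ for $i>t$, and
that $\sum_{i\le t}\alpha_i(z_i-\theta_i)=0$.

At the start of stage $t$, at most two of $z_1,\dots,z_t$ are fractional. If there are
two, take a non-zero vector that is supported on these coordinates and orthogonal to
$\alpha$. Choose its sign so that its inner product with $\beta$ is not positive. Move $z$
along it until one of the two coordinates reaches $0$ or $1$. After stage $k$, round
the last fractional coordinate, if there is one, in a direction that does not increase
$\sum_i\beta_iz_i$.

No step increases $\sum_i\beta_iz_i$, and no step changes an integral coordinate. So
after stage $t$ at most one of $z_1,\dots,z_t$ changes again, and its final value differs
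by at most $1$ from its value after that stage. This gives the bound for prefix $t$.
\end{proof}

\subsection{Sketching a set of selections}

For an integer $h\ge1$, define the set of \emph{prices}
\[
  \Lambda_h=\{0\}\cup\Bigl\{\pm\frac{2^s}{n}\Bigl(1+\frac th\Bigr):
  s,t\in\mathbb Z,\ 0\le s\le\lceil\log_2(nh)\rceil,\ 0\le t<h\Bigr\}.
\]
There are $\calO(h\log(nh))$ prices. The least positive price is $1/n$, the greatest is
at least $h$, and consecutive positive prices differ by a factor of at most $1+1/h$.

Let $\calC$ be a set of selections of one block. An \emph{$h$-sketch} of $\calC$
consists of one minimiser $P_\lambda\in\calC$ of $r(\cdot)-\lambda d(\cdot)$ for each
$\lambda\in\Lambda_h$, with ties broken arbitrarily. The sketch of the empty set is
empty. The point of the next lemma is that its error terms do not grow with the number
of blocks.

\begin{lemma}\label{lem:replace}
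Let $I_1,\dots,I_k$ be a partition of $[n]$ into blocks, listed in order. For each $i$,
let $\calC_i$ be a set of selections of $I_i$ whose displacements differ pairwise by at
most $D$, let $\calS_i$ be an $h$-sketch of $\calC_i$, and let $A_i\in\calC_i$. Put
$R=\sum_ir(A_i)$. Then there are $A'_i\in\calS_i$ such that
\[
  \sum_{i=1}^kr(A_i')\le R+\frac Rh+D
  \qquad\text{and}\qquad
  \Bigl|\sum_{i=1}^t\bigl(d(A'_i)-d(A_i)\bigr)\Bigr|\le\frac Rh+D
  \quad\text{for all }t\in[k].
\]
\end{lemma}

\begin{proof}
Fix $i$ and write $A=A_i$. We first find $P,Q\in\calS_i$ and $\theta\in[0,1]$ for which
the averages $\bar d=(1-\theta)d(P)+\theta d(Q)$ and
$\bar r=(1-\theta)r(P)+\theta r(Q)$ satisfy
\begin{equation}\label{eq:mix}
  |\bar d-d(A)|\le r(A)/h,\qquad \bar r\le(1+1/h)\,r(A)+D/n .
\end{equation}
Since $\Lambda_h=-\Lambda_h$, this claim is unaffected by negating $d$. So we may assume
$d(A)\ge d(P_0)$.

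Suppose first that $d(A)\ge d(P_\lambda)$ for the greatest price $\lambda$. The
minimality of $P_\lambda$ gives
\[
  r(A)-r(P_\lambda)\ge\lambda\bigl(d(A)-d(P_\lambda)\bigr)\ge0 .
\]
As $\lambda\ge h$ and $r(P_\lambda)\ge0$, the choice $P=Q=P_\lambda$ satisfies
\eqref{eq:mix}.

Otherwise there are consecutive prices $0\le\lambda<\mu$ with
$d(P_\lambda)\le d(A)<d(P_\mu)$. Take $P=P_\lambda$ and $Q=P_\mu$, and choose $\theta$ so
that $\bar d=d(A)$. Let $y=d(A)-d(P)=\theta(d(Q)-d(P))$, so $0\le y\le D$. The minimality
of $Q$ gives $r(Q)-r(P)\le\mu(d(Q)-d(P))$, and hence $\bar r\le r(P)+\mu y$. The
minimality of $P$ gives $r(P)+\lambda y\le r(A)$. If $\lambda>0$, then
$\mu\le(1+1/h)\lambda$, and so $\bar r\le(1+1/h)(r(P)+\lambda y)\le(1+1/h)r(A)$. If
$\lambda=0$, then $\mu=1/n$, and so $\bar r\le r(A)+D/n$. This proves \eqref{eq:mix}.

Let $P^i,Q^i,\theta_i$ be the objects found for block $I_i$. Apply Lemma~\ref{lem:round}
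with $\alpha_i=d(Q^i)-d(P^i)$ and $\beta_i=r(Q^i)-r(P^i)$. Set $A'_i=Q^i$ if $z_i=1$, and
$A_i'=P^i$ otherwise. The total rejection cost is then at most the sum of the averages
$\bar r$, and each prefix sum of displacements is within $D$ of the corresponding sum of
the averages $\bar d$. Summing \eqref{eq:mix} and using $k\le n$ gives both claims.
\end{proof}

\section{A near-linear approximation scheme}\label{sec:approx}

We now give two capacity routines. The first is near-linear in $n$, and the second is
linear in $g$. Throughout this section, $U$, $M$ and $g$ are as in
Definition~\ref{def:routine}.

\subsection{Merging sketches}

Let $B=\min\{n,\lceil\sqrt g\rceil\}$. By appending packets of weight and cost zero,
which at most doubles $n$, we may assume that $n=B2^L$ for an integer $L\ge0$. For
$0\le j\le L$, \emph{level $j$} is the partition of $[n]$ into blocks of $B2^j$ packets.
Put
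\[
  h_j=320\,g\,2^{\lfloor j/5\rfloor},\qquad \delta_j=U/h_j,\qquad
  W_0=M,\qquad W_{j+1}=W_j+24\,\delta_j .
\]
Then
\begin{equation}\label{eq:sum}
  \sum_{j\ge0}\delta_j=\frac U{32g},\qquad\text{and so}\qquad
  W_j\le M+\frac{3U}{4g}\le2U\quad\text{for all }j.
\end{equation}
Let $G_j$ be the set of multiples of $\delta_j$ in $[0,W_j]$. It has $\calO(h_j)$
elements. When we work at level $j$ and $p,q\in G_j$, we call a selection $A$ of any block
a \emph{$(p,q,\tau)$-selection} if
\[
  |p+d(A)-q|\le\tau\delta_j,\qquad p+\lo(A)\ge-\tau\delta_j,\qquad
  p+\hi(A)\le W_j+\tau\delta_j .
\]
In words, $A$ takes the balance from $p$ to $q$ inside $[0,W_j]$, up to $\tau$ grid steps.

For each block $I$ of level $j$ we define classes $\calC_I(p,q)$ of selections, one for
each pair $p,q\in G_j$, and a family $\calF_I$.
\begin{itemize}
\item If $j=0$, round every $a_i$ down to a multiple $\tilde a_i$ of $\delta_0/B$. The
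class $\calC_I(p,q)$ consists of the selections of $I$ that are $(p,q,2)$-selections
with respect to the weights $\tilde a_i$.
\item If $j\ge1$, let $I'$ and $I''$ be the first and the second half of $I$. The class
$\calC_I(p,q)$ consists of the unions $A'\cup A''$ such that, for some $z\in G_j$,
$A'\in\calF_{I'}$ is a $(p,z,1)$-selection and $A''\in\calF_{I''}$ is a
$(z,q,1)$-selection. Both conditions use $\delta_j$ and $W_j$.
\end{itemize}
In both cases, $\calF_I$ is the union of one $h_j$-sketch of each class. The rounded
weights serve only to define the classes of level $0$. All sketches use the true
displacements. Algorithm~\ref{alg:merge} summarises the routine; the classes themselves
are never listed.

\begin{algorithm}[t]
\caption{The near-linear capacity routine}\label{alg:merge}
\begin{algorithmic}[1]
\Require packets $(a_i,c_i)_{i\in[n]}$, numbers $U$, $M$, $g$
\Ensure a selection of $[n]$
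\For{$j=0,\dots,L$}
  \For{each block $I$ of level $j$}
    \State $\calF_I\gets\emptyset$
    \For{$p,q\in G_j$ with $\calC_I(p,q)\neq\emptyset$, and $\lambda\in\Lambda_{h_j}$}
      \State add to $\calF_I$ a minimiser of $r(A)-\lambda d(A)$ over $A\in\calC_I(p,q)$
    \EndFor
  \EndFor
\EndFor
\State \Return a member of $\calF_{[n]}$ of least cost, or the empty selection if there
is none
\end{algorithmic}
\end{algorithm}

We say that a selection $A$ of $[n]$ is \emph{represented at level $j$} if
$A\cap I\in\calF_I$ for every block $I$ of that level.

\begin{lemma}\label{lem:classes}
Let $I$ be a block of level $j$.
\begin{enumerate}
\item[(a)] Every member of $\calC_I(p,q)$ is a $(p,q,3)$-selection.
\item[(b)] Let $A$ be a selection of $[n]$, started at a balance from which it stays in
$[0,W_j]$. If $j\ge1$, assume that $A$ is represented at level $j-1$. Let $p$ and $q$ be
its balances just before and just after $I$, rounded down to $G_j$. Then
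$A\cap I\in\calC_I(p,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At level $0$, rounding changes each prefix sum within $I$ by at most $\delta_0$,
which gives the claim. At level $j\ge1$, start $A'\cup A''$ at balance $p$. The second half
then begins within $\delta_j$ of $z$. Hence $A'\cup A''$ is a $(p,q,2)$-selection.

(b) Rounding down to $G_j$ lowers a balance by an amount in $[0,\delta_j)$. So the
restriction of $A$ to any block is a $(p',q',1)$-selection, where $p'$ and $q'$ are the
rounded balances at the two ends of that block. For $j=0$, apply this to $I$; with the
rounded weights, $A\cap I$ is then a $(p,q,2)$-selection. For $j\ge1$, apply it to $I'$
and $I''$, and let $z$ be the rounded balance between them.
\end{proof}

The next lemma shows that a good solution survives every level.

\begin{lemma}\label{lem:survive}
Let $A^*$ be a selection of $[n]$ with $\capa(A^*)\le M$ and $r(A^*)\le U$. Then
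$\calF_{[n]}$ contains a selection with capacity at most $M+3U/(4g)$ and rejection cost
at most $r(A^*)+U/(4g)$. In particular, Algorithm~\ref{alg:merge} is a capacity routine.
\end{lemma}

\begin{proof}
We construct selections $A^{0}=A^*,A^{1},\dots,A^{L+1}$ of $[n]$ such that
\[
  \capa(A^{j})\le W_j,\qquad r(A^{j})\le r(A^*)+8\sum_{t<j}\delta_t,
\]
and $A^j$ is represented at level $j-1$ when $j\ge1$. By \eqref{eq:sum}, the selection
$A^{L+1}$ then proves the lemma.

Suppose that $A^j$ is given, and note that $R=r(A^j)\le2U$. Fix an initial balance from
which $A^j$ stays in $[0,W_j]$. Let $I_1,\dots,I_k$ be the blocks of level $j$. Let $s_i$
be the balance after $i$ blocks, and let $p_i$ be $s_i$ rounded down to $G_j$. By
Lemma~\ref{lem:classes}(b), $A^j\cap I_i$ lies in $\calC_i=\calC_{I_i}(p_{i-1},p_i)$. By
Lemma~\ref{lem:classes}(a), the displacements in $\calC_i$ differ by at most
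$D=6\delta_j$.

Apply Lemma~\ref{lem:replace} with $h=h_j$, for which $R/h+D\le8\delta_j$. It gives
selections $A'_i\in\calC_i\cap\calF_{I_i}$. Their union $A^{j+1}$ is represented at level
$j$ and has $r(A^{j+1})\le R+8\delta_j$.

Now start $A^{j+1}$ at balance $s_0$. It enters $I_i$ within $8\delta_j$ of $s_{i-1}$, and
hence within $9\delta_j$ of $p_{i-1}$. Since $A'_i$ is a $(p_{i-1},p_i,3)$-selection, the
balance stays in $[-12\delta_j,W_j+12\delta_j]$ throughout $I_i$. This holds for every
$i$, so $\capa(A^{j+1})\le W_j+24\delta_j=W_{j+1}$.
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:merge} can be implemented in time $\calO(n\,g^{7/2}\log(ng))$.
\end{lemma}

\begin{proof}
Write $\ell=\log(ng)$. Since $h_j=\calO(ng)$, level $j$ has $\calO(h_j\ell)$ prices. Each
stored selection carries its values $d,r,\lo,\hi$. At level $0$ it also carries its list
of packets, and at higher levels it carries pointers to its two halves. By
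\eqref{eq:compose}, forming a union takes constant time. The output is expanded in time
$\calO(n)$. We do not remove duplicates from the families.

\emph{Level $0$.} Fix a block $I$, a point $p\in G_0$ and a price $\lambda$. Consider a
graph with $B+1$ layers. Each layer has one node for every multiple $y$ of $\delta_0/B$ in
$[-2\delta_0,W_0+2\delta_0]$, so it has $\calO(Bg)$ nodes. The packets of $I$ join
consecutive layers. Packet $i$ contributes edges $y\to y$ of length $c_i$ and, where both
ends exist, edges $y\to y+\tilde a_i$ of length $-\lambda a_i$.

The members of $\calC_I(p,q)$ are exactly the paths from $p$ in the first layer to a node
within $2\delta_0$ of $q$ in the last layer. The length of such a path is $r-\lambda d$.
The graph is acyclic, so one shortest-path computation takes time $\calO(B^2g)$. After it,
the minimiser for each $q$ is extracted in time $\calO(B)$. Over $n/B$ blocks, $\calO(g)$
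points $p$ and $\calO(g\ell)$ prices, the total is
$\calO(nBg^3\ell)=\calO(ng^{7/2}\ell)$.

\emph{Level $j\ge1$.} Fix a block $I$ and write $h=h_j$. Within a sketch, $d(P_\lambda)$
is non-decreasing in $\lambda$, because adding the minimality conditions for $\lambda$
and $\mu$ gives $(\mu-\lambda)(d(P_\mu)-d(P_\lambda))\ge0$. So $\calF_{I'}$ consists of
$\calO(h^2)$ lists, sorted by displacement, of total length $\calO(h^3\ell)$. We merge
them in time $\calO(h^3\ell\log h)$.

A selection is a $(p,z,1)$-selection for at most three values of $z$ per value of $p$. One
pass therefore produces, for all pairs $(p,z)$, the sorted list of $(p,z,1)$-selections
in $\calF_{I'}$, in total time $\calO(h^4\ell)$. For each list we compute the lower
convex hull of its points $(d,r)$, which takes linear time as the points are sorted. We
then scan the hull together with the sorted prices. This yields all values
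\[
  E'_\lambda(p,z)=\min\{r(A)-\lambda d(A):A\in\calF_{I'}\text{ is a }(p,z,1)\text{-selection}\}
\]
and their minimisers in time $\calO(h^4\ell)$, where $\min\emptyset=\infty$. The values
$E''_\lambda(z,q)$ for $I''$ are obtained in the same way. The minimum of $r-\lambda d$
over $\calC_I(p,q)$ equals
\[
  \min_{z\in G_j}\bigl(E'_\lambda(p,z)+E''_\lambda(z,q)\bigr),
\]
and evaluating this for all $p,q,\lambda$ also takes time $\calO(h^4\ell)$.

Levels $j\ge1$ exist only if $B=\lceil\sqrt g\rceil$. Together they take time
\[
  \sum_{j\ge1}\frac n{B2^j}\,\calO(h_j^4\ell)
  =\calO\Bigl(\frac{ng^4\ell}{B}\sum_{j\ge1}2^{-j/5}\Bigr)=\calO(ng^{7/2}\ell).\qedhere
\]
\end{proof}

\subsection{A routine for high accuracy}

The second routine is a single dynamic program. It interpolates between grid points, and
it lets the balance be pushed back into the allowed range at a charge of one per unit.

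\begin{lemma}\label{lem:interp}
There is a deterministic capacity routine with running time $\calO(n^{3/2}g)$.
\end{lemma}

\begin{proof}
Put $\Delta=U/(6g)$, $\delta=\Delta/\lceil\sqrt n\rceil$ and
$\kappa=\delta^2/(8\Delta)\le\Delta/(8n)$. Let $W$ be the least multiple of $\delta$ that
is at least $M+2\Delta$. Let $G$ be the set of multiples of $\delta$ in $[0,W]$, so
$|G|=\calO(g\sqrt n)$, and let $\pi(s)$ be the point of $[0,W]$ nearest to $s$. We extend a
function $V$ on $G$ to a function $\bar V$ on $\mathbb R$ by linear interpolation on
$[0,W]$, and by $\bar V(s)=\bar V(\pi(s))+|s-\pi(s)|$ outside.

Set $V_n=0$. For $i=n,\dots,1$ and $s\in G$, let $V_{i-1}(s)$ be
\begin{equation}\label{eq:dp}
  \min\{\,c_i+V_i(s),\ \bar V_i(s+a_i)\,\}
\end{equation}
rounded up to a multiple of $\kappa$. (The rounding only keeps the numbers short.) This
takes time $\calO(n^{3/2}g)$.

We use the penalty $\phi(e)=e^2/(2\Delta)$ for $|e|\le\Delta$, and
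$\phi(e)=|e|-\Delta/2$ otherwise. Its derivative is $(1/\Delta)$-Lipschitz. So for
$|e-e'|\le\delta$ and $\theta\in[0,1]$, a first-order expansion at $(1-\theta)e+\theta e'$
gives
\begin{equation}\label{eq:phi}
  (1-\theta)\phi(e)+\theta\phi(e')-\phi\bigl((1-\theta)e+\theta e'\bigr)
  \le\frac{\theta(1-\theta)\delta^2}{2\Delta}\le\kappa .
\end{equation}

\emph{Bounding the table.} Let $A$ be a selection with $\capa(A)\le M$. Choose its initial
balance so that its balances $y_0,\dots,y_n$ lie in $[\Delta,W-\Delta]$. Let $r_i$ be its
rejection cost on the packets after $i$. We show by downward induction on $i$ that
\begin{align}
  V_i(s)&\le r_i+\phi(s-y_i)+2(n-i)\kappa &&(s\in G),\label{eq:grid}\\
  \bar V_i(s)&\le r_i+\phi(s-y_i)+(2(n-i)+1)\kappa &&(s\in\mathbb R).\label{eq:real}
\end{align}
Inequality \eqref{eq:grid} is clear for $i=n$. By \eqref{eq:phi}, inequality
\eqref{eq:grid} implies \eqref{eq:real} on $[0,W]$. For $s\notin[0,W]$, the point $\pi(s)$
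lies between $y_i$ and $s$, at distance at least $\Delta$ from $y_i$. Hence
$\phi(s-y_i)=\phi(\pi(s)-y_i)+|s-\pi(s)|$, and \eqref{eq:real} holds at $s$ too. Finally,
\eqref{eq:grid} for $i-1$ follows from the first term of \eqref{eq:dp} if $i\notin A$, and
from the second if $i\in A$, since then $y_i=y_{i-1}+a_i$. Taking $i=0$ and $s=y_0$ in
\eqref{eq:real} gives
\begin{equation}\label{eq:value}
  \min_{s\in G}V_0(s)\le\bar V_0(y_0)\le r(A)+(2n+1)\kappa .
\end{equation}

\emph{Extracting a selection.} We build $A'$ in a forward pass that maintains a grid point
$s_i\in G$ and an error $e_i\in[-\Delta,\Delta]$. Let $s_0$ minimise $V_0$, and let
$e_0=0$. If the first term attains the minimum in \eqref{eq:dp} at $s=s_{i-1}$, reject
packet $i$, and put $s_i=s_{i-1}$, $e_i=e_{i-1}$ and $t_i=0$.

Otherwise accept packet $i$, and let $z=\pi(s_{i-1}+a_i)$. Take two adjacent grid points
that enclose $z$, and let $s_i$ be the one that minimises $V_i(s_i)+\phi(e_{i-1}+z-s_i)$.
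Averaging over the two points with the interpolation weights of $z$ and using
\eqref{eq:phi}, we see that this minimum is at most $\bar V_i(z)+\phi(e_{i-1})+\kappa$.
Let $e_i$ be the point of $[-\Delta,\Delta]$ nearest to $\hat e=e_{i-1}+z-s_i$, and put
\[
  t_i=|s_{i-1}+a_i-z|+|\hat e-e_i| .
\]
We have $\phi(\hat e)=\phi(e_i)+|\hat e-e_i|$ and
$\bar V_i(z)+|s_{i-1}+a_i-z|=\bar V_i(s_{i-1}+a_i)\le V_{i-1}(s_{i-1})$. Therefore
\[
  t_i+V_i(s_i)+\phi(e_i)\le V_{i-1}(s_{i-1})+\phi(e_{i-1})+\kappa .
\]
For a rejected packet, the same inequality holds with $c_i$ in place of $t_i$. Summing
over $i$ and using \eqref{eq:value} gives
\[
  r(A')+\sum_it_i\le V_0(s_0)+n\kappa\le r(A)+(3n+1)\kappa\le r(A)+\Delta/2 .
\]

The quantity $s_i+e_i$ always lies in $[-\Delta,W+\Delta]$. A rejection leaves it
unchanged, and accepting packet $i$ changes it by $a_i$ up to an error of at most $t_i$.
By \eqref{eq:cap}, $\capa(A')\le W+2\Delta+\sum_it_i$. Since $W\le M+3\Delta$, we conclude
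that $\cost(A')\le M+r(A)+6\Delta=M+r(A)+U/g$.
\end{proof}

\subsection{The main theorem}

It remains to combine the two routines with the search over capacities.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$, weighted packet selection for a link, with arbitrary
non-negative rejection costs, can be approximated deterministically with ratio $1+\eps$
using
\[
  \calO\bigl(\min\{\,n\log^2 n+n\,\eps^{-9/2}\log n,\ \ n^{3/2}\eps^{-2}\,\}\bigr)
\]
arithmetic operations.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:search}. For the calls with $g=1$ we use
Algorithm~\ref{alg:merge}, which is a capacity routine by Lemma~\ref{lem:survive}. By
Lemma~\ref{lem:time}, these calls take time $\calO(n\log^2n)$ in total, which is within
both bounds.

The remaining $\calO(1/\eps)$ calls have $g=\calO(1/\eps)$. With Lemma~\ref{lem:interp}
they take time $\calO(n^{3/2}\eps^{-2})$, which proves the second bound. If $1/\eps>n$,
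this is $\calO(n\eps^{-5/2})$, which proves the first bound as well. If $1/\eps\le n$, then
$\log(ng)=\calO(\log n)$, and Algorithm~\ref{alg:merge} handles these calls in time
$\calO(n\eps^{-9/2}\log n)$. We use whichever routine has the smaller bound.
\end{proof}

Lemma~\ref{lem:survive} controls the capacity and the rejection cost separately, so it
also applies when each has its own budget.

\begin{corollary}\label{cor:budget}
Let $M,R>0$ be given, and suppose that some selection has capacity at most $M$ and
rejection cost at most $R$. Then a selection with capacity at most $(1+\eps)M$ and
rejection cost at most $(1+\eps)R$ can be found in time
$\calO(n\eps^{-7/2}\log(n/\eps))$.
\end{corollary}

\begin{proof}
Multiply all rejection costs by $M/R$, and compute $\calF_{[n]}$ with $U=M$ and
$g=\lceil1/\eps\rceil$. By Lemma~\ref{lem:survive}, a scan of $\calF_{[n]}$ finds such a
selection.
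\end{proof}

\section{Hardness}\label{sec:hardness}

The problem is NP-hard~\cite{SSY}, so ratio $1$ cannot be reached in polynomial time
unless $\mathrm P=\mathrm{NP}$. A variation of the subset sum reduction
in~\cite{SSY} shows that the extra capacity in Corollary~\ref{cor:budget} is also
necessary, even for affine costs and a far weaker guarantee.

\begin{theorem}\label{thm:hard}
Fix rationals $f>0$ and $m\ge0$, and let $c_i=fx_i+m$. Unless $\mathrm P=\mathrm{NP}$, no
polynomial-time algorithm can, given the packets and $M$, always find a selection of
capacity at most $M$ whose rejection cost is at most
$2^n\min\{r(A):\capa(A)\le M\}$.
\end{theorem}

\begin{proof}
Take a subset sum instance with positive integers $w_1,\dots,w_k$ and a positive target
$S$. Put $n=k+3$ and $R=\sum_i(fw_i+m)$. Let $H$ be the least integer with $fH>2^nR$, and
let $M=H+S$. These numbers have polynomially many bits. The signed weights are
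\[
  -M,\ \ H,\ \ w_1,\ \dots,\ w_k,\ \ -M .
\]
Call the first, the second and the last packet \emph{heavy}.

If some subset sums to $S$, start at balance $M$ and accept this subset and the heavy
packets. The balance stays in $[0,M]$, and the rejection cost is at most $R$. The
algorithm then returns a selection of rejection cost at most $2^nR$.

Conversely, a selection of rejection cost at most $2^nR$ accepts all heavy packets. If
it keeps the balance in $[0,M]$, then the balance is $0$ after the first packet and $M$
before the last. So the accepted $w_i$ sum to $M-H=S$. The algorithm would therefore
decide subset sum.
\end{proof}

\section{Extensions}\label{sec:extensions}

We turn to the network model of~\cite[Section~6.2]{SSY}. Every packet has a prescribed
simple path, and is either accepted on all links of this path or rejected, at cost $c_i$.
The objective is the sum of all link capacities and rejection costs. A packet is
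\emph{long} if its path has more than one link.

\subsection{Networks with few long packets}

Schmid, Svoboda and Yeo enumerate the decisions on the long packets to obtain ratio
$(1+\eps)(1+\sqrt3)$. Their enumeration can be combined with Theorem~\ref{thm:main}.

\begin{corollary}
In a network with prescribed paths and $\ell$ long packets, ratio $1+\eps$ is achieved
with $2^\ell$ applications of Theorem~\ref{thm:main} per link.
\end{corollary}

\begin{proof}
Try every set of long packets as the accepted set, and delete the other long packets. The
links are now independent, except that each must accept its remaining long packets. To
enforce this, give these packets the rejection cost $1+2\sum_ix_i$. Accepting everything
costs at most $\sum_ix_i$ on a link, so a solution within a factor $1+\eps\le2$ of the
optimum rejects none of them. For the set used by an optimal solution, every link thus
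costs at most $1+\eps$ times what it costs in that solution. We return the cheapest
result.
\end{proof}

\subsection{Networks with many long packets on few links}

If the long packets are confined to a constant number of links, there may be any number
of them. Here we use plain rounding of the weights, as in~\cite{AWW}, and the running time
is not near-linear.

\begin{theorem}\label{thm:network}
Fix $k\ge1$. In a network with prescribed paths in which at most $k$ links carry long
packets, a $(1+\eps)$-approximation can be found in time
$\calO(n^{k+1}\eps^{-2k}\log n)$.
\end{theorem}

\begin{proof}
The links without long packets are independent instances, which Theorem~\ref{thm:main}
handles in total time $\calO(n^{3/2}\eps^{-2})$. So we may assume that there are at most
$k$ links. Adding or removing packet $i$ changes the total capacity by at most $kx_i$. As
in Lemma~\ref{lem:search}, the selection $\{i:kx_i\le c_i\}$ therefore costs at most
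$(2kn+1)\opt$. If its cost is zero, we return it. Otherwise we obtain $\calO(\log n)$
values of $U$, one of which lies in $[\opt,2\opt)$.

For each $U$, put $g=\lceil6k/\eps\rceil$ and $\delta=U/g$. On each link, round the signed
weights down to multiples of $\delta/n$. By \eqref{eq:cap}, this changes the capacity that
any selection needs on a link by at most $\delta$. Try every assignment of capacities
$M_e\in\{0,\delta,\dots,(g+1)\delta\}$ to the links $e$. A dynamic program over the
$\calO((gn)^k)$ vectors of rounded balances, with every initial vector allowed, finds a
selection of least rejection cost that respects these capacities under the rounded
weights. We return the selection of least true cost over all trials. The total time is
$\calO(g^k\cdot n(gn)^k\log n)$.

Let an optimal selection need capacity $M^*_e$ on link $e$, and let $U\in[\opt,2\opt)$.
Since $M_e^*\le g\delta$, some trial has $M^*_e+\delta\le M_e\le M^*_e+2\delta$ for all
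$e$. The optimal selection is feasible in that trial. So the selection found there has no
greater rejection cost, and it needs true capacity at most $M_e^*+3\delta$ on link $e$.
Its cost is at most $\opt+3k\delta\le(1+\eps)\opt$.
\end{proof}

\section{Discussion and future work}\label{sec:future}

Offline weighted packet selection on one link admits a fully polynomial approximation
scheme, and for fixed $\eps$ its running time is within logarithmic factors of linear. We
do not claim that the dependence on $\eps$ is optimal. A natural next question is whether
the two bounds of Theorem~\ref{thm:main} can be combined into $n\eps^{-2}$, up to
logarithmic factors.

Lemma~\ref{lem:replace} uses the fact that displacements are one-dimensional, and we do
not know whether near-linear time is possible for two links that share long packets. We
have also not treated general networks, or the cyclic redistribution of capacity proposed
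in~\cite{SSY}.

\end{document}
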